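\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\case}[1]{\smallskip\noindent\textit{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sY}{\mathsf{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\Ai}{Ai}

\title[Scaling Limits of Hermitian Shifted Schur Measures]{Classification of Edge Scaling Limits of Hermitian Shifted Schur Measures with Analytic Symbols}
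\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Hermitian shifted Schur measures along arbitrary divergent sequences of complex Miwa variables which, after normalisation, decay at a uniform exponential rate. No multicriticality or monotonicity is assumed. We prove that the non-degenerate limit laws of the largest part are exactly the finite products of Tracy--Widom distributions attached to polynomials, possibly cut off from below. In particular, the limit may have an atom. Along a fixed ray of parameters we identify the limit and the correlation functions explicitly. Along such a ray we also determine the fluctuations of smooth linear statistics on every intermediate power scale, at all points of the limit shape, including interior singular points and, for odd test functions, the origin.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
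\tableofcontents

\section{Introduction}

The largest parts of a random partition fluctuate on a scale much smaller than the partition itself, and the law of these fluctuations tends to forget the details of the model. For the Plancherel measure it is the \emph{Tracy--Widom distribution} \cite{BDJ,BOO,Joh}. For a family with infinitely many parameters, one may ask for the complete list of laws that can occur.

Several entries of this list are known for Okounkov's \emph{Schur measures} \cite{Oko}. Betea, Bouttier and Walsh \cite{BBW}, and Kimura and Zahabi \cite{KZ}, tuned the parameters to obtain the higher-order Tracy--Widom distributions of \cite{LMS}. Deformations of these distributions by lower-order terms were studied by Cafasso, Claeys and Girotti \cite{CCG}. Walsh \cite{Wal} considered \emph{split Fermi seas} and obtained powers of the higher-order distributions by averaging an oscillating kernel. She conjectured that the limiting processes are $\alpha$-determinantal, as in \cite{CMO}, and left open the behaviour at singular points inside the limit shape.

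The \emph{shifted Schur measures} of Tracy and Widom \cite{TW} are the analogues for strict partitions. Matsumoto \cite{Mat} showed that they are Pfaffian point processes, and obtained the Airy process at the edge for two specialisations. The work closest to ours is that of Aida and Kimura \cite{AK}, who proved that the edge correlation functions converge to determinants of the $p$-Airy kernel. Their parameters are large multiples of one vector, which is required to be (i) real, (ii) finitely supported, (iii) $p$-multicritical, and (iv) such that the function $D$ below has negative derivative on $(0,\pi)$.

\subsubsection*{Summary of results}
We remove (i), (iii) and (iv), relax (ii) to exponential decay, and allow the direction of the parameter vector to vary. Let $t=(t_1,t_3,\dots)$ be an exponentially decaying complex sequence, and let $Q_\lambda(t)$ be Schur's $Q$-function with power sums $p_k=kt_k$. The Hermitian shifted Schur measure is
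\begin{equation*}
\mathbb{P}(\lambda;t)=\frac{2^{-l(\lambda)}|Q_\lambda(t)|^2}{\exp\big(2\sum_k k|t_k|^2\big)}.
\end{equation*}
We set
\begin{equation*}
\Phi(\theta)=4\operatorname{Im}\sum_{k\text{ odd}}t_ke^{\ii k\theta},\qquad D=\Phi',\qquad b=\max D.
\end{equation*}
A sequence $t^{(n)}$, with associated $D_n$ and $b_n$, is \emph{admissible} if
\begin{equation*}
b_n\to\infty\quad\text{and}\quad |t^{(n)}_k|\le Cb_nq^k\quad\text{for some } C>0,\ 0<q<1.
\end{equation*}
Every divergent sequence supported on a fixed finite set of indices is admissible. So is $Lt$ as $L\to\infty$, for every exponentially decaying $t\neq0$.

Let $\mathcal V$ be the set of real polynomials of positive even degree with negative leading coefficient. For $V\in\mathcal V$ put
\begin{equation}\label{eq:AiV}
\Ai_V(y)=\frac1{2\pi}\int_\R e^{\ii\int_0^uV-\ii yu}\dd u,\qquad
K_V(y,y')=\int_0^\infty\Ai_V(y+h)\overline{\Ai_V(y'+h)}\dd h.
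\end{equation}
The determinantal process with kernel $K_V$ will be called the \emph{$V$-Airy process}. Its largest point has distribution function $F_V(s)=\det(1-K_V)_{L^2(s,\infty)}$; see Appendix~\ref{app}. The choice $V=-u^p$ gives the $p$-Airy kernel and the degree-$p$ Tracy--Widom distribution $F_p$.

Given $\nu\ge1$, polynomials $V_1,\dots,V_\nu\in\mathcal V$ and $s_0\in[-\infty,\infty)$, list the union of independent $V_j$-Airy processes as $\xi_1>\xi_2>\cdots$, and define
\begin{equation*}
\Xi(V_1,\dots,V_\nu;s_0)=\big(\max\{\xi_i,s_0\}\big)_{i\ge1}.
\end{equation*}
Convergence of random sequences refers to finite-dimensional distributions. Our first result is the classification.

\begin{theorem}\label{thm:class}
\leavevmode
\begin{enumerate}
\item[(a)] Every admissible sequence has a subsequence along which $((\lambda_i-b_n)/\ell_n)_{i\ge1}$ converges to some $\Xi(V_1,\dots,V_\nu;s_0)$, for suitable $\ell_n\to\infty$ with $\ell_n=O(b_n^{1/3})$.
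\item[(b)] Every $\Xi(V_1,\dots,V_\nu;s_0)$ is the limit of $((\lambda_i-x_n)/\ell_n)_{i\ge1}$ for some $x_n,\ell_n$ and some admissible sequence of complex parameters supported on a fixed finite set.
\item[(c)] A non-degenerate law is the limit of $(\lambda_1-x_n)/\ell_n$, for some admissible sequence and some $x_n\in\R$, $\ell_n>0$, if and only if its distribution function has the form
\begin{equation*}
\one_{\{s\ge s_0\}}\prod_{j=1}^\nu F_{V_j}(s),\qquad \nu\ge1,\quad V_j\in\mathcal V,\quad s_0\in[-\infty,\infty).
\end{equation*}
\end{enumerate}
\end{theorem}

Along a ray no subsequence is needed. Write $\rho(a_1,\dots,a_N)$ for the probability that the distinct positive integers $a_1,\dots,a_N$ are all parts of $\lambda$.

\begin{theorem}\label{thm:ray}
Let $t\ne0$ decay exponentially. Let $\theta_j$ be the points of $\R/2\pi\Z$ where $D=b$, and write $b-D(\theta)\sim c_j(\theta-\theta_j)^{p_j}$. Put $p=\min_jp_j$, and number the points so that $p_j=p$ exactly for $j\le\nu$. Let $V_j=-c_ju^p$ for $j\le\nu$. Let $s_0=0$ if some $p_j>p$, and $s_0=-\infty$ otherwise. Under $\mathbb P(\,\cdot\,;Lt)$, with $\ell=L^{1/(p+1)}$ and $L\to\infty$,
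\begin{equation*}
\Big(\frac{\lambda_i-bL}{\ell}\Big)_{i\ge1}\longrightarrow\Xi(V_1,\dots,V_\nu;s_0).
\end{equation*}
Moreover, for each $N$, uniformly for $y_\alpha=(a_\alpha-bL)/\ell$ in compact subsets of $(s_0,\infty)$,
\begin{equation*}
\ell^N\rho(a_1,\dots,a_N)=\det_{1\le\alpha,\beta\le N}\Big[\sum_{j=1}^\nu e^{-\ii(a_\alpha-a_\beta)\theta_j}K_{V_j}(y_\alpha,y_\beta)\Big]+o(1).
\end{equation*}
\end{theorem}

Under (i)--(iv) there is a single maximum, with $c_1=1$, and the last formula is the edge limit of \cite[Theorem 1.2]{AK}. In general the \emph{least} degenerate maxima set the scale, whilst the others create an atom. This already happens with three real parameters (Example~\ref{ex:atom}).

Our third result covers the rest of the limit shape. There the parts have positive density, so we observe them through linear statistics. Put
\begin{equation*}
\sigma^2(g)=\frac1{8\pi^2}\iint_{\R^2}\Big(\frac{g(u)-g(v)}{u-v}\Big)^2\dd u\dd v.
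\end{equation*}
We write $\Psi_V(f)$ for a regularised logarithmic determinant attached to a non-constant real polynomial $V$, defined in \eqref{eq:PsiV}. For $V\in\mathcal V$ it is the logarithmic Laplace transform of the centred linear statistic of the $V$-Airy process.

\begin{theorem}\label{thm:inside}
Let $t\neq0$ decay exponentially, $0\le x\le b$ and $0<\alpha<1$. Let $\theta_j$ be the points of $\R/2\pi\Z$ where $D=x$, and let $V_j(\theta-\theta_j)$ be the leading Taylor monomial of $D-x$ at $\theta_j$, of degree $p_j\ge1$. Let $f\in C_c^\infty(\R)$ be real, and odd if $x=0$. Under $\mathbb P(\,\cdot\,;Lt)$, the statistic $S=\sum_if((\lambda_i-\lfloor xL\rfloor)/L^\alpha)$ satisfies
\begin{equation*}
\lim_{L\to\infty}\log\E\, e^{S-\E S}=
\begin{cases}\sum_j\Psi_j(f)&x>0,\\[2pt] \frac12\sum_j\Psi_j(f)&x=0,\end{cases}
\end{equation*}
where
\begin{equation*}
\Psi_j(f)=\begin{cases}
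\frac12\sigma^2(f)\,\one_{\{p_j\text{ odd}\}}&\alpha<1/(p_j+1),\\[2pt]
\Psi_{V_j}(f)&\alpha=1/(p_j+1),\\[2pt]
\frac12\sigma^2(f\circ V_j)&\alpha>1/(p_j+1).
\end{cases}
\end{equation*}
\end{theorem}

Thus Airy statistics also occur in the bulk and at the origin, superposed on Gaussian noise. Theorem~\ref{thm:field} and Lemma~\ref{lem:germs} give the version for general admissible sequences. The proofs also apply to ordinary Hermitian Schur measures, where they address the two questions of Walsh recalled above (Remark~\ref{rem:schur}).

The main step is to split one commutator, in Hilbert--Schmidt norm, into finitely many model commutators. Several ingredients are borrowed. Lemma~\ref{lem:laplace} is a probabilistic form of the relation $\tau_{\rm KP}=\tau_{\rm BKP}^2$ \cite{JM}. Deducing limits of projections from limits of operators is a method of Borodin and Olshanski \cite{BO}, and the control of cumulants by a commutator appears in \cite{BD}. Our extraction of the models imitates the profile decompositions of \cite{Ger}. The Gaussian terms are of the Szeg\H{o} type found in \cite{Kac,BW,DL}.

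\subsubsection*{Organisation of the paper}
Section~\ref{sec:proj} expresses the Laplace transform of the measure through a single projection. Section~\ref{sec:dec} decomposes this projection in a scaling window. Theorem~\ref{thm:inside} is proved in Section~\ref{sec:fluct}, and Theorems~\ref{thm:class} and~\ref{thm:ray} in Section~\ref{sec:edge}. Appendix~\ref{app} collects the facts we need about $\Ai_V$.

\section{Shifted Schur Measures in Terms of a Projection}\label{sec:proj}

Inner products are antilinear in the first argument, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $P^\perp=1-P$. Test functions are real. Define
\begin{equation*}
J(m)=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii\Phi(\theta)-\ii m\theta}\dd\theta,\qquad \psi_k(a)=J(a-k).
\end{equation*}
Since $|e^{\ii\Phi}|=1$, the $\psi_k$ form an orthonormal basis of $\ell^2(\Z)$. Let
\begin{equation*}
\Pi=\sum_{k<0}|\psi_k\rangle\langle\psi_k|,\qquad \Pi'=\sum_{k\le0}|\psi_k\rangle\langle\psi_k|,\qquad G=\tfrac12(\Pi+\Pi').
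\end{equation*}
The relation $\Phi(\theta+\pi)=-\Phi(\theta)$ gives $J(-m)=(-1)^m\overline{J(m)}$. Hence the antiunitary involution $(\mathcal Cw)(a)=(-1)^a\overline{w(-a)}$ sends $\psi_k$ to $(-1)^k\psi_{-k}$, and
\begin{equation}\label{eq:ph}
\mathcal C\Pi^\perp\mathcal C=\Pi',\qquad (-1)^{a+c}G(c,a)=\delta_{ac}-G(-a,-c).
\end{equation}

\begin{theorem}[{\cite[Theorem 3.1]{Mat}}]\label{thm:pf}
For a finite set $A\subset\Z_{>0}$,
\begin{equation*}
\rho(A)=\Pf[\mathsf K(a,c)]_{a,c\in A},\qquad
\mathsf K(a,c)=\begin{pmatrix}(-1)^cG(a,-c)&G(a,c)\\-G(c,a)&(-1)^aG(-a,c)\end{pmatrix}.
\end{equation*}
\end{theorem}

In \cite{Mat,AK} the formula is written with $K(a,c)=\frac12J(a)J(c)+\sum_{k\ge1}(-1)^kJ(a+k)J(c-k)$. We have substituted $G(a,c)=(-1)^cK(a,-c)$ and applied an even permutation to the indices. It is an identity of power series in $(t,\bar t)$, and both sides converge for exponentially decaying $t$.

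Let $P$ be an orthogonal projection and $F$ a bounded self-adjoint operator such that $B=P^\perp FP$ is Hilbert--Schmidt. With $R_s=(Pe^{sF}P+P^\perp)^{-1}$, we define
\begin{align}
\Psi(P,F)&=\int_0^1\Tr\big[R_sPe^{sF}P^\perp B\big]\dd s\notag\\
&=\int_0^1\!\!\int_0^s\Tr\big[R_sPe^{rF}(B^*-B)\,e^{(s-r)F}B\big]\dd r\dd s.\label{eq:Psi}
\end{align}
The second form is Duhamel's formula together with $[P,F]=B^*-B$. If $|F|^{1/2}P$ is Hilbert--Schmidt, differentiating $\log\det R_s^{-1}$ in $s$ gives
\begin{equation}\label{eq:Psidet}
\Psi(P,F)=\log\det\big(1+P(e^F-1)P\big)-\Tr PFP.
\end{equation}
In block form, $e^{sF}e^{-sF}=1$ gives $((e^{sF})_{11})^{-1}(e^{sF})_{12}=-(e^{-sF})_{12}((e^{-sF})_{22})^{-1}$. Therefore $\Psi(P^\perp,-F)=\overline{\Psi(P,F)}$, and for any antiunitary involution $\mathcal C$,
\begin{equation}\label{eq:sym}
\Psi(\mathcal CP^\perp\mathcal C,-\mathcal CF\mathcal C)=\Psi(P,F).
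\end{equation}

\begin{lemma}\label{lem:laplace}
Let $f$ be finitely supported on $\Z_{>0}$, let $F$ be its odd extension to $\Z$, and let $S=\sum_if(\lambda_i)$. Then
\begin{equation*}
\log\E\,e^{S-\E S}=\tfrac12\Psi(\Pi,F).
\end{equation*}
\end{lemma}

\begin{proof}
Put $g=e^f-1$, and let $\mathsf J$ be block diagonal with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Expansion in principal minors gives
\begin{equation*}
\E\,e^S=\sum_A\rho(A)\prod_{a\in A}g(a)=\Pf(\mathsf J+\sqrt g\,\mathsf K\sqrt g).
\end{equation*}
So $(\E\,e^S)^2=\det(1+\mathsf K\mathsf J^{-1}g)$. Conjugate the second component by $(-1)^a$ and use \eqref{eq:ph}. With $G_{\pm\pm}(a,c)=G(\pm a,\pm c)$, we obtain
\begin{equation*}
(\E\,e^S)^2=\det\begin{pmatrix}1+G_{++}g&-G_{+-}g\\G_{-+}g&e^f-G_{--}g\end{pmatrix}
=e^{\sum_{a>0}f(a)}\det\big(1+G(e^F-1)\big),
\end{equation*}
where $e^f$ has been factored out of the second column.

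Since $\Pi'-\Pi$ has rank one, the last determinant is the average of those with $\Pi$ and $\Pi'$ in place of $G$. These two agree by \eqref{eq:Psidet}: indeed $\Psi(\Pi',F)=\Psi(\Pi,F)$ by \eqref{eq:sym}, and $\Tr(\Pi'-\Pi)F=\sum_aF(a)|J(a)|^2=0$. Hence $2\log\E\,e^S-\Psi(\Pi,F)$ is linear in $f$. As $\Psi(\Pi,sF)=O(s^2)$, it equals $2\E S$.
\end{proof}

Summing $\rho(a)=G(a,a)$ gives, for integers $x\ge0$,
\begin{equation}\label{eq:count}
\E\,\#\{i\mid\lambda_i>x\}=\sum_{m\ge1}(m-\tfrac12)|J(x+m)|^2.
\end{equation}

\begin{remark}
The limit shape theorem of \cite{AK} also extends to every exponentially decaying $t$. For parameters $Lt$, the probability measure $\sum_m|J(m)|^2\delta_{m/L}$ has second moment $\frac1{2\pi}\int D^2$, and its characteristic function is $\frac1{2\pi}\int e^{\ii L(\Phi(\theta+s/L)-\Phi(\theta))}\dd\theta\to\frac1{2\pi}\int e^{\ii sD}\dd\theta$. By \eqref{eq:count}, for $x\ge0$ the mean profile $x+2L^{-1}\E\,\#\{i\mid\lambda_i>xL\}$ tends to $x+\frac1\pi\int_{-\pi}^\pi\max\{D-x,0\}\dd\theta$.
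\end{remark}

\section{Decomposition of a Scaling Window}\label{sec:dec}

Fix an admissible sequence. We take $n$ large, often omit it from the notation, and write $C,c$ for positive constants independent of $n$. The functions $D_n/b_n$ are uniformly bounded on a complex strip around $\R$. Each subsequential limit has mean $0$ and maximum $1$, so it is not constant. By Hurwitz's theorem, the number of critical points of $D_n$ in a period is at most a constant $m_0$.

A \emph{window} is a sequence $(x_n,\ell_n)$ with $x_n\in\Z$, $x_n=O(b_n)$, $\ell_n\to\infty$ and $\ell_n=o(b_n)$. On the circle $\T_n=\R/2\pi\ell_n\Z$, with distance $d$, we put
\begin{equation*}
W_n(u)=\frac{D_n(u/\ell_n)-x_n}{\ell_n}.
\end{equation*}

\subsection*{Germs}
A \emph{germ} is a sequence $(u_n,r_n)$, with $1\le r_n=o(\ell_n)$, for which $\widetilde W_n(v)=W_n(u_n+r_nv)$ has one of the following behaviours.
\begin{enumerate}
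\item[(A)] \textbf{Airy type:} $r_n=1$, and $\widetilde W_n$ converges locally uniformly to a non-constant polynomial $V$.
\item[(S)] \textbf{Sine type:} $r_n=1$, and there are a finite set $\Sigma$ and a union $E$ of components of $\R\setminus\Sigma$ such that, locally uniformly off $\Sigma$, $\widetilde W_n\to+\infty$ on $E$ and $\widetilde W_n\to-\infty$ elsewhere.
\item[(G)] \textbf{Gaussian type:} $r_n\to\infty$, $\widetilde W_n$ converges locally uniformly to a non-constant polynomial $V$, and $|\widetilde W_n(v)|\le C(1+|v|)^C$ for $|\operatorname{Im}v|\le1$.
\end{enumerate}
A \emph{decomposition} of the window is a finite family of germs $(u_{nj},r_{nj})$ with two properties. It is \emph{separated}: $d(u_{ni},u_{nj})/(r_{ni}+r_{nj})\to\infty$ for $i\ne j$. It is also \emph{exhaustive}: for every $R$ there is $R'$ such that, for large $n$,
\begin{equation}\label{eq:exh}
\{|W_n|\le R\}\subset\bigcup_j\{u\mid d(u,u_{nj})\le R'r_{nj}\}.
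\end{equation}

\begin{lemma}\label{lem:germs}
Every window has a decomposition along a subsequence.
\end{lemma}

\begin{proof}
We pass to subsequences freely, and assume that $(D_n-x_n)/b_n\to h$ on a strip.

We first show that any $u_n$ with $W_n(u_n)$ bounded is the centre of a germ. We may assume $u_n/\ell_n\to\theta_*$. Then $\theta_*$ is a zero of $h$, of some order $p\ge1$. By Hurwitz's theorem, on a fixed disc $|u/\ell_n-\theta_*|\le\delta$ we have
\begin{equation*}
W_n(u)=\gamma_n(u/\ell_n)\,w_n(u).
\end{equation*}
Here $w_n$ is a real polynomial of degree $p$ with leading coefficient of exact order $b_n\ell_n^{-p-1}$, and $\gamma_n$ converges uniformly to a zero-free function equal to $1$ at $\theta_*$. Let $r_n$ be the least $r\ge1$ with $\max_{|v|\le1}|w_n(u_n+rv)-w_n(u_n)|\ge1$, and put $\widetilde w_n(v)=w_n(u_n+r_nv)$. When $r_n>1$ this maximum is $1$, so $\widetilde w_n$ has bounded coefficients. In particular $b_n\ell_n^{-p-1}r_n^p\le C$ in that case, and so $r_n=o(\ell_n)$ always.

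If the coefficients of $\widetilde w_n$ are unbounded, we may assume that $r_n=1$ and that $\widetilde w_n$, divided by its diverging norm, tends to a non-zero polynomial. This gives (S). Otherwise $\widetilde w_n$ tends to a non-constant polynomial. If $r_n$ is bounded, we replace it by $1$ and obtain (A). If $r_n\to\infty$, only the growth bound in (G) remains to be checked. On the disc, $|\widetilde W_n(v)|\le C(1+|v|)^p$. Evaluating this at the boundary gives $b_n/\ell_n\le C(\ell_n/r_n)^p$. Outside the disc we have $|v|\ge c\ell_n/r_n$, and $|\widetilde W_n(v)|\le Cb_n/\ell_n$ for $|\operatorname{Im}v|\le1$. So the bound holds there too.

We now build the family inductively, starting from the empty one. If \eqref{eq:exh} fails, there are $u_n$ with $W_n(u_n)$ bounded and $d(u_n,u_{nj})/r_{nj}\to\infty$ for all $j$. Add a germ $(u_n,r_n)$. Suppose that $d(u_n,u_{nj})=O(r_n)$ along a subsequence. Then $r_n/r_{nj}\to\infty$, so the new germ has type (G), and $W_n(u_{nj}+r_{nj}v)$ has a finite constant subsequential limit. No germ behaves in this way, so the enlarged family is separated.

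For each germ constructed, $|W_n(u_{nj}\pm R'r_{nj})|>|W_n(u_{nj})|$ when $R'$ and then $n$ are large. Thus each germ accounts for a different zero of $W_nW_n'$. There are at most $2m_0$ such zeros, so the construction stops.
\end{proof}

\subsection*{Model Operators}
Fix a window and a decomposition. We identify $\ell^2(\Z)$ with $L^2(\T_n)$ by sending the basis vector at $a$ to $\ell^{-1/2}\varepsilon_y$, where
\begin{equation*}
y=(a-x_n)/\ell,\qquad\varepsilon_y(u)=(2\pi)^{-1/2}e^{\ii yu}.
\end{equation*}
Multiplication by $(a-x_n)/\ell$ becomes $Y=-\ii\,\mathrm d/\mathrm du$. With $\phi(u)=\Phi_n(u/\ell)-x_nu/\ell$, we have
\begin{equation*}
\phi'=W_n,\qquad\psi_k(u)=(2\pi\ell)^{-1/2}e^{\ii\phi(u)+\ii ku/\ell},\qquad\Pi=\one(Y-W_n<0).
\end{equation*}

\begin{lemma}\label{lem:vdc}
Let $R\ge1$, $y\in\ell^{-1}\Z$, and let $\chi$ be a function on $\T_n$ whose supremum norm and total variation are at most $A$. If $W_n\le y-R$ on its support, then $\|\Pi\chi\varepsilon_y\|^2\le CA^2/R$. If $W_n\ge y+R$ on its support, then $\|\Pi^\perp\chi\varepsilon_y\|^2\le CA^2/R$. The constant depends only on $m_0$.
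\end{lemma}

\begin{proof}
Take $k<0$ in the first case and $k\ge0$ in the second. The phase in $\langle\psi_k,\chi\varepsilon_y\rangle$ has derivative $y-W_n-k/\ell$. The support of $\chi$ is covered by at most $m_0$ arcs on which this derivative is monotone and has modulus at least $R+|k|/\ell$. Integration by parts on each arc gives
\begin{equation}\label{eq:vdc}
|\langle\psi_k,\chi\varepsilon_y\rangle|\le CA\,\ell^{-1/2}(R+|k|/\ell)^{-1}.
\end{equation}
Now square and sum over $k$.
\end{proof}

Let $\sY=-\ii\,\mathrm d/\mathrm dv$ on $L^2(\R)$. To the $j$-th germ we attach the pair
\begin{equation*}
(\sP_j,\sY_j)=\begin{cases}
(\one(\sY-V_j<0),\ \sY)&\text{in type (A)},\\
(\one_{E_j}(v),\ \sY)&\text{in type (S)},\\
(\one(\sY<0),\ V_j(v))&\text{in type (G)}.
\end{cases}
\end{equation*}
We also define a contraction $T_j\colon L^2(\R)\to L^2(\T_n)$. In types (A) and (S),
\begin{equation*}
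(T_jw)(u)=r_{nj}^{-1/2}\,w\big((u-u_{nj})/r_{nj}\big),\qquad|u-u_{nj}|<\pi\ell.
\end{equation*}
In type (G) we multiply the right-hand side by $e^{\ii\phi(u)}$. Separation gives, first for compactly supported $w,w'$ and then by density,
\begin{equation}\label{eq:orth}
\langle T_iw,T_jw'\rangle\to\delta_{ij}\langle w,w'\rangle.
\end{equation}

\begin{lemma}\label{lem:inter}
For $w\in L^2(\R)$ and bounded continuous $g$,
\begin{equation*}
\|(\Pi T_j-T_j\sP_j)w\|\to0,\qquad\|(g(Y)T_j-T_jg(\sY_j))w\|\to0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $H_n$ and $H$ be self-adjoint, with $C_c^\infty(\R)$ a core for $H$, and suppose that $(H_nT_j-T_jH)w\to0$ on this core. For non-real $z$,
\begin{equation*}
\big((H_n-z)^{-1}T_j-T_j(H-z)^{-1}\big)(H-z)w=(H_n-z)^{-1}(T_jH-H_nT_j)w\to0.
\end{equation*}
By density and the Stone--Weierstrass theorem, $(g(H_n)T_j-T_jg(H))w\to0$ for all $w$ and all $g\in C_0(\R)$. Since $\|T_jw\|\to\|w\|$, the spectral measure of $T_jw$ converges weakly to the spectral measure $\mu$ of $w$. Approximation in $L^2(\mu)$ extends the conclusion to bounded $g$ that are continuous $\mu$-almost everywhere.

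In types (A) and (S) we apply this to $(H_n,H)=(Y,\sY)$, and in type (A) also to $(Y-W_n,\sY-V_j)$. In type (G) we apply it to $(Y,V_j)$ and $(r_{nj}(Y-W_n),\sY)$, using $YT_jw=T_j(r_{nj}^{-1}\sY+\widetilde W_n)w$. All these limit operators have absolutely continuous spectrum.

The first assertion in type (S) is left. Indicators of compact intervals in $\R\setminus\Sigma$ span a dense subspace, and for them it follows from Lemma~\ref{lem:vdc} with $y=0$ and $R\to\infty$.
\end{proof}

For Hilbert--Schmidt operators $\mathsf A_j$ on $L^2(\R)$, we write $A_n\simeq(\mathsf A_j)$ if $\|A_n-\sum_jT_j\mathsf A_jT_j^*\|_2\to0$. This relation passes to adjoints. Approximating the $\mathsf A_j$ by operators of finite rank gives two further rules.
\begin{enumerate}
\item[(R1)] If $A_n\simeq(\mathsf A_j)$, the $C_n$ are uniformly bounded, and $(C_nT_j-T_j\mathsf C_j)w\to0$ for all $j,w$, then $C_nA_n\simeq(\mathsf C_j\mathsf A_j)$.
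\item[(R2)] If $A_n\simeq(\mathsf A_j)$ and $A_n'\simeq(\mathsf A_j')$, then $\Tr A_nA_n'\to\sum_j\Tr\mathsf A_j\mathsf A_j'$, by \eqref{eq:orth}.
\end{enumerate}

\subsection*{Splitting the Commutator}
Given $R\ge1$, take $R'$ from \eqref{eq:exh}. Choose $\eta\in C_c^\infty(\R)$, non-increasing in $|v|$ and equal to $1$ for $|v|\le R'+R$, and put $\eta_j(u)=\eta((u-u_{nj})/r_{nj})$. For large $n$,
\begin{equation}\label{eq:unity}
1=\sum_j\eta_j+\eta_++\eta_-,
\end{equation}
where $\eta_\pm$ is supported in $\{\pm W_n>R\}$, at distance at least $R$ from the complement of this set. The total variation of $\eta_\pm$ is bounded independently of $n$ and $R$.

\begin{proposition}\label{prop:split}
For $f\in C_c^\infty(\R)$, the operators $\mathsf B_j=\sP_j^\perp f(\sY_j)\sP_j$ are Hilbert--Schmidt, and $\Pi^\perp f(Y)\Pi\simeq(\mathsf B_j)$.
\end{proposition}

\begin{proof}
Take $R$ so large that $f$ is supported in $[-R/2,R/2]$, and let $\chi=\one_{\{W_n<-R\}}$. For any bounded $A$ we have $\|Af(Y)\|_2^2=\ell^{-1}\sum_yf(y)^2\|A\varepsilon_y\|^2$. So Lemma~\ref{lem:vdc} gives
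\begin{equation*}
\|\Pi^\perp\eta_+f(Y)\|_2^2+\|f(Y)\chi\Pi\|_2^2\le C/R.
\end{equation*}
The kernel of $f(Y)$ is the periodisation of a Schwartz function, and is therefore $O(d(u,u')^{-2})$. The set $\{W_n<-R\}$ has at most $m_0$ components, so
\begin{equation*}
\|\eta_-f(Y)(1-\chi)\|_2^2\le C\int_R^\infty s^{-3}\dd s\le C/R.
\end{equation*}
With $A_{nj}=\Pi^\perp\eta_jf(Y)\Pi$, and $C$ independent of $R$, we conclude that
\begin{equation}\label{eq:rest}
\Big\|\Pi^\perp f(Y)\Pi-\sum_jA_{nj}\Big\|_2\le CR^{-1/2}.
\end{equation}

We claim that $\|A_{nj}-T_j\mathsf A_jT_j^*\|_2\to0$, where $\mathsf A_j=\sP_j^\perp\eta f(\sY_j)\sP_j$. By expanding the square of the norm, one sees that
\begin{equation}\label{eq:riesz}
T_j^*A_nT_j\to\mathsf A\text{ weakly},\quad\|A_n\|_2\to\|\mathsf A\|_2<\infty\quad\Longrightarrow\quad\|A_n-T_j\mathsf AT_j^*\|_2\to0.
\end{equation}
In both cases below, weak convergence follows from Lemma~\ref{lem:inter} and $\eta_jT_j=T_j\eta$. Only the norms need to be computed.

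\case{Case 1: types (A) and (S)}
We have
\begin{equation*}
\|\eta_jf(Y)\|_2^2=\frac{\|\eta\|_{L^2}^2}{2\pi\ell}\sum_yf(y)^2\to\|\eta f(\sY)\|_2^2.
\end{equation*}
Apply \eqref{eq:riesz} to $\eta_jf(Y)$, and insert the two projections by (R1) and its adjoint.

\case{Case 2: type (G)}
Write $r=r_{nj}$, $\tau=r/\ell\to0$ and $f(y)=\int\hat f(s)e^{\ii sy}\dd s$. Since $e^{\ii sY}$ is a translation, the value of $f(Y)\psi_{k'}/\psi_{k'}$ at $u_{nj}+rv$ is $g_n(v,\tau k')$, where
\begin{equation*}
g_n(v,\kappa)=\int_\R\hat f(s)\exp\Big(\frac{\ii s\kappa}r+\ii\int_0^s\widetilde W_n(v+s'/r)\dd s'\Big)\dd s.
\end{equation*}
Consequently,
\begin{equation*}
\|A_{nj}\|_2^2=\frac{\tau^2}{4\pi^2}\sum_{k\ge0>k'}\Big|\int_\R\eta(v)g_n(v,\tau k')e^{-\ii\tau(k-k')v}\dd v\Big|^2.
\end{equation*}
We have $g_n(v,\kappa)\to f(V_j(v))$ locally uniformly in $(v,\kappa)$. By the growth bound in (G) and Cauchy's estimates, $g_n$ and its first two $v$-derivatives are bounded on the support of $\eta$, uniformly in $n$ and $\kappa$. So the last integral is $O((1+\tau|k-k'|)^{-2})$. By dominated convergence, the Riemann sum tends to
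\begin{equation*}
\frac1{4\pi^2}\iint_{\kappa>0>\kappa'}\Big|\int_\R\eta\,f(V_j)\,e^{-\ii(\kappa-\kappa')v}\dd v\Big|^2\dd\kappa\dd\kappa'=\|\mathsf A_j\|_2^2.
\end{equation*}
This proves the claim.

\smallskip
Compress the operator in \eqref{eq:rest} by $T_j$. The weak limit is $\mathsf B_j-\mathsf A_j$, so $\|\mathsf B_j-\mathsf A_j\|_2\le CR^{-1/2}$. Thus $\mathsf B_j$ is Hilbert--Schmidt, and $\limsup_n\|\Pi^\perp f(Y)\Pi-\sum_jT_j\mathsf B_jT_j^*\|_2\le CR^{-1/2}$. Finally let $R\to\infty$.
\end{proof}

\section{Fluctuation Analysis}\label{sec:fluct}

For a window with a decomposition, we set
\begin{equation*}
S_n(f)=\sum_{i=1}^{l(\lambda)}f\Big(\frac{\lambda_i-x_n}{\ell_n}\Big),\qquad\Psi_j(f)=\Psi(\sP_j,f(\sY_j)).
\end{equation*}
For a germ of type (A) with polynomial $V$, the latter is
\begin{equation}\label{eq:PsiV}
\Psi_V(f)=\Psi\big(\one(\sY-V<0),f(\sY)\big).
\end{equation}

\begin{theorem}\label{thm:field}
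Consider an admissible sequence, a window with a decomposition, and $f\in C_c^\infty(\R)$. Then
\begin{equation*}
\lim_{n\to\infty}\log\E\,e^{S_n(f)-\E S_n(f)}=\begin{cases}
\sum_j\Psi_j(f)&\text{if }x_n/\ell_n\to+\infty,\\[2pt]
\frac12\sum_j\Psi_j(f)&\text{if $x_n=0$ and $f$ is odd.}
\end{cases}
\end{equation*}
\end{theorem}

The theorem applies to all real linear combinations of test functions. Hence the centred statistics converge jointly, in law and with all moments.

\begin{proof}
Lemma~\ref{lem:inter} shows that (R1) applies to $\Pi$ and $e^{rf(Y)}$. It also applies to $R_s$, which is approximated by polynomials in $\Pi$ and $e^{sf(Y)}$, uniformly in $n$. By Proposition~\ref{prop:split} and (R2), the integrand in \eqref{eq:Psi} converges boundedly to the sum of the model integrands. Thus
\begin{equation}\label{eq:onewindow}
\Psi(\Pi,f(Y))\to\sum_j\Psi_j(f).
\end{equation}
When $x_n=0$ and $f$ is odd, Lemma~\ref{lem:laplace} completes the proof.

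Suppose that $x_n/\ell_n\to+\infty$. The odd function in Lemma~\ref{lem:laplace} is now $F^++F^-$, with $F^+(a)=f((a-x_n)/\ell_n)$ and $F^-(a)=-F^+(-a)$. The term $F^-$ belongs to the window $(-x_n,\ell_n)$. The function attached to that window is $-W_n(u+\pi\ell_n)$, so it inherits a decomposition.

We use the germs of both windows together. By Lemma~\ref{lem:inter}, each vector $T_jw\in\ell^2(\Z)$ is concentrated, up to arbitrarily small norm, within $O(\ell_n)$ of the centre of its own window. Hence \eqref{eq:orth} holds for the joint family, and each of $F^\pm$ asymptotically annihilates the vectors of the other window. The proof of \eqref{eq:onewindow} therefore gives
\begin{equation*}
\lim\Psi(\Pi,F^++F^-)=\lim\Psi(\Pi,F^+)+\lim\Psi(\Pi,F^-).
\end{equation*}
By \eqref{eq:sym} and $\Pi'(a,c)=\Pi(a-1,c-1)$, we have $\Psi(\Pi,F^-)=\Psi(\Pi',F^+)=\Psi(\Pi,F^+(\cdot+1))$. This is the left-hand side of \eqref{eq:onewindow} for the window $(x_n-1,\ell_n)$, which has the same decomposition as $(x_n,\ell_n)$. So the two limits are equal, and Lemma~\ref{lem:laplace} gives the result.
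\end{proof}

The next formula goes back to Kac \cite{Kac}. We include a proof to fix the constant.

\begin{lemma}\label{lem:kac}
For $g\in C_c^\infty(\R)$, acting by multiplication, $\Psi(\one(\sY<0),g)=\frac12\sigma^2(g)$.
\end{lemma}

\begin{proof}
Let $P=\one(\sY<0)$, and split $g=g_++g_-$ into its bounded parts of positive and negative frequency. Then $Pg_+P^\perp=P^\perp g_-P=0$, so $R_sP=e^{-sg_-}Pe^{-sg_+}$ and $[P,g_-]=B^*$. It follows that
\begin{equation*}
R_sPe^{sg}P^\perp=e^{-sg_-}[P,e^{sg_-}]=\int_0^se^{-rg_-}B^*e^{rg_-}\dd r.
\end{equation*}
The operator $B^*$ is a Hankel operator with Schwartz kernel, and so is of trace class. By cyclicity, $\Tr[R_sPe^{sg}P^\perp B]=s\Tr B^*g=s\|B\|_2^2$. Finally $\|B\|_2^2=\frac12\|[P,g]\|_2^2=\sigma^2(g)$, because the kernel of $[P,g]$ has modulus $|g(u)-g(v)|/(2\pi|u-v|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inside}]
Take any sequence $L\to\infty$, with $\ell=L^\alpha$ and $x_n=\lfloor xL\rfloor$. Near $\ell\theta_j$,
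\begin{equation*}
W_n(\ell\theta_j+u)=L\ell^{-p_j-1}V_j(u)\big(1+O(u/\ell)\big)+O(1/\ell).
\end{equation*}
Put $u_{nj}=\ell\theta_j$ and $r_{nj}=\max\{1,(\ell^{p_j+1}/L)^{1/p_j}\}$. This is a germ of type (S), (A) or (G), according as $\alpha$ is less than, equal to or greater than $1/(p_j+1)$. The growth bound in (G) holds because $|D(\theta)-x|\le C|\theta-\theta_j|^{p_j}$ on a strip. The family is separated. It is exhaustive because $|D-x|$ is bounded below away from the $\theta_j$.

We may thus apply Theorem~\ref{thm:field}. Lemma~\ref{lem:kac} evaluates the terms of type (G). In type (S) we have $E_j=\{V_j>0\}$. If $p_j$ is even, then $\sP_j$ is $0$ or $1$, and $\Psi_j=0$. If $p_j$ is odd, then $E_j$ is a half-line, and a Fourier transform carries $(\sP_j,f(\sY))$ to $(\one(\sY<0),f(\pm v))$. So $\Psi_j(f)=\frac12\sigma^2(f)$.
\end{proof}

\begin{example}
Let $D(\theta)=\cos\theta\cos^22\theta$, $x=0$ and $\alpha=1/3$. There are two simple zeros, two double zeros with monomial $V=-2\sqrt2\,u^2$, and two with monomial $-V$. For odd $f$, \eqref{eq:sym} with complex conjugation gives $\Psi_{-V}(f)=\Psi_V(f)$. The limit is therefore $\frac12\sigma^2(f)+2\Psi_V(f)$. It describes the sum of three independent variables: a Gaussian, and two centred copies of $\sum_if(\sqrt2\,\xi_i)$, where $\xi$ is the Airy process. Since $f$ is odd, the Airy processes are folded at the origin: a point at $-y<0$ is seen as a hole at $y$.
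\end{example}

\section{Edge Scaling Limits}\label{sec:edge}

We begin with an example of Theorem~\ref{thm:ray} in which the cut-off is present.

\begin{example}\label{ex:atom}
Let $\beta=(3-\sqrt5)/2$ and
\begin{equation*}
D(\theta)=g(\cos\theta),\qquad g(z)=\int_0^z(1-s^2)(s^2-\beta^2)\dd s.
\end{equation*}
Only $t_1,t_3,t_5$ are involved, and they are real. We have $g(1)-g(-\beta)=\frac2{15}(1+\beta)^3(1-3\beta+\beta^2)=0$. So $D$ attains its maximum at $0$ with order $4$, and at $\pm\arccos(-\beta)$ with order $2$ and coefficient $c=\beta(1-\beta^2)^2$. Hence $(\lambda_1-bL)/(cL)^{1/3}$ converges in law, with limiting distribution function $\one_{\{s\ge0\}}F_2(s)^2$. A multiple of this $t$ satisfies (i)--(iii) with $p=4$. Dropping (iv) thus changes both the scale and the law.
\end{example}

\subsection*{A Tail Bound}
For $x>b$, define
\begin{equation*}
I(x)=\int_{-\pi}^\pi\frac{D'(\theta)^2}{(x-D(\theta))^3}\dd\theta.
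\end{equation*}

\begin{lemma}\label{lem:tail}
There is an absolute constant $C$ such that $\E\,\#\{i\mid\lambda_i>x\}\le CI(x)$ for every integer $x>b$.
\end{lemma}

\begin{proof}
Let $w=x-D>0$. One integration by parts gives, for $m\ge1$,
\begin{equation*}
\sqrt m\,J(x+m)=\frac{\ii}{2\pi}\int_{-\pi}^\pi\frac{w'}{w^{3/2}}\,\frac{(m/w)^{1/2}}{(1+m/w)^2}\,e^{\ii\Phi-\ii(x+m)\theta}\dd\theta.
\end{equation*}
The Schwartz function $e^{z/2}(1+e^z)^{-2}$ equals $\int\omega(s)e^{\ii sz}\dd s$ for some $\omega\in L^1(\R)$. Taking $z=\log(m/w)$, we obtain
\begin{equation*}
\sqrt m\,J(x+m)=\ii\int_\R\omega(s)\,m^{\ii s}\,\widehat{g_s}(m)\dd s,\qquad g_s=w'w^{-3/2-\ii s}e^{\ii\Phi-\ii x\theta},
\end{equation*}
where $\widehat{g_s}(m)$ is a Fourier coefficient. The inequalities of Minkowski and Bessel give $\sum_{m\ge1}m|J(x+m)|^2\le\|\omega\|_{L^1}^2I(x)/2\pi$. Now use \eqref{eq:count}.
\end{proof}

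An \emph{edge window} is a window with a decomposition such that $\sup_n\max W_n<\infty$ and
\begin{equation}\label{eq:T}
\lim_{M\to\infty}\limsup_{n\to\infty}I_n(x_n+M\ell_n)=0.
\end{equation}
In an edge window $x_n\ge b_n-O(\ell_n)$. The polynomials of its germs are bounded above, and so lie in $\mathcal V$. Its germs of type (S) have $E=\emptyset$. We number the germs of type (A) by $1,\dots,\nu$. We let $s_0$ be the largest value taken by a polynomial of type (G), with $s_0=-\infty$ if there is none.

There is a convenient test for \eqref{eq:T}. Suppose that, for a constant $M_0$ and sets $U_n\subset\T_n$ of bounded size,
\begin{equation}\label{eq:test}
W_n<M_0,\qquad|W_n'(u)|\le C\,\frac{M_0-W_n(u)}{1+d(u,U_n)}.
\end{equation}
Then $I_n(x_n+M\ell_n)=\int_{\T_n}W_n'^2(M-W_n)^{-3}\dd u\le C/(M-M_0)$ for $M>M_0$, and \eqref{eq:T} holds.

\subsection*{Convergence in an Edge Window}

\begin{proposition}\label{prop:corr}
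In an edge window, for each $N$ and uniformly for $y_\alpha=(a_\alpha-x_n)/\ell_n$ in compact subsets of $(s_0,\infty)$,
\begin{equation*}
\ell_n^N\rho(a_1,\dots,a_N)=\det_{1\le\alpha,\beta\le N}\Big[\sum_{j=1}^\nu e^{-\ii(y_\alpha-y_\beta)u_{nj}}K_{V_j}(y_\alpha,y_\beta)\Big]+o(1).
\end{equation*}
\end{proposition}

\begin{proof}
Let $a,c$ have rescaled positions $y,y'$ in such a compact set. We treat the two kinds of entries in Theorem~\ref{thm:pf} separately.

\case{Step 1: the entries $G(a,c)$}
We have $\ell\,\Pi(a,c)=\langle\Pi\varepsilon_y,\Pi\varepsilon_{y'}\rangle$. Insert \eqref{eq:unity}, with $R$ so large that $\eta_+=0$. Lemma~\ref{lem:vdc} gives $\|\Pi\eta_-\varepsilon_y\|\le CR^{-1/2}$.

For a germ of type (G), the function $y-\widetilde W_n$ has a positive lower bound and bounded derivatives on the support of $\eta$. In the variable $v$, the phase of $\langle\psi_k,\eta_j\varepsilon_y\rangle$ has derivative $r_{nj}(y-\widetilde W_n-k/\ell)$. For fixed $R$, two integrations by parts give
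\begin{equation}\label{eq:Gsmall}
\langle\psi_k,\eta_j\varepsilon_y\rangle=O\big(\ell^{-1/2}r_{nj}^{-1}(1+|k|/\ell)^{-2}\big),\qquad k\le0.
\end{equation}
Hence $\Pi\eta_j\varepsilon_y\to0$.

For the other germs, $\eta_j\varepsilon_y=e^{\ii yu_{nj}}T_j(\eta\varepsilon_y)$, and the vectors $\eta\varepsilon_y$ lie in a compact subset of $L^2(\R)$. Since $\sP_j=0$ in type (S), Lemma~\ref{lem:inter} yields
\begin{equation*}
\Big\|\Pi\varepsilon_y-\sum_{j=1}^\nu e^{\ii yu_{nj}}T_j\sP_j\eta\varepsilon_y\Big\|\le CR^{-1/2}+o(1).
\end{equation*}
By Plancherel's theorem, $\langle\sP_j\eta\varepsilon_y,\sP_j\eta\varepsilon_{y'}\rangle$ is given by \eqref{eq:AiV} with the factor $\eta$ inserted in the integral for $\Ai_{V_j}$. For large $R$ we have $V_j\le-R$ wherever $\eta\ne1$. As in \eqref{eq:vdc}, the factor $\eta$ therefore changes $\Ai_{V_j}(y+h)$ by $O((R+h)^{-1})$. Using \eqref{eq:orth}, and letting $n$ and then $R$ tend to infinity, we obtain
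\begin{equation}\label{eq:kernel}
\ell\,\Pi(a,c)=\sum_{j=1}^\nu e^{-\ii(y-y')u_{nj}}K_{V_j}(y,y')+o(1).
\end{equation}

The same partition, with $R$ fixed, applies to $|J(a)|=\ell^{-1/2}|\langle\psi_0,\varepsilon_y\rangle|$. We use \eqref{eq:vdc}, which also holds for $k=0$, together with \eqref{eq:Gsmall} and the trivial bound in types (A) and (S). This gives
\begin{equation}\label{eq:Jbound}
J(a)=O(1/\ell),
\end{equation}
uniformly for $y$ in compact subsets of $(s_0,\infty)$. So \eqref{eq:kernel} also holds with $G$ in place of $\Pi$.

\case{Step 2: the entries $G(a,-c)$}
Let $X$ be multiplication by $a$ on $\ell^2(\Z)$, and let $D$ act as a Fourier multiplier. Then $(X-D)\psi_k=k\psi_k$, so $[X,G]=[D,G]$. Writing $G\psi_k=g_k\psi_k$, we find
\begin{equation*}
(a+c)G(a,-c)=\sum_{k,k'}(g_{k'}-g_k)\,\widehat D(k-k')\,J(a-k)\,\overline{J(-c-k')}.
\end{equation*}
Only terms with $kk'\le0$ contribute. For these, admissibility gives $|\widehat D(k-k')|\le Cb_nq_1^{|k|+|k'|}$ with some $q_1<1$. Recall that $|J|$ is even. We apply \eqref{eq:Jbound} when $|k|,|k'|\le\sqrt\ell$, and $|J|\le1$ otherwise. Since $a+c\ge b_n$, it follows that $G(a,-c)=O(\ell^{-2})$. The same holds for $G(-a,c)=\overline{G(c,-a)}$.

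\smallskip
Thus the entries of $\ell\,\mathsf K(a,c)$ are bounded, and its two diagonal entries tend to zero. The Pfaffian in Theorem~\ref{thm:pf}, multiplied by $\ell^N$, is therefore $\det[\ell\,G(a_\alpha,a_\beta)]+o(1)$.
\end{proof}

\begin{proposition}\label{prop:edge}
In an edge window with $\nu\ge1$, the sequence $((\lambda_i-x_n)/\ell_n)_{i\ge1}$ converges to $\Xi(V_1,\dots,V_\nu;s_0)$.
\end{proposition}

\begin{proof}
Let $f\in C_c^\infty(s_0,\infty)$. Proposition~\ref{prop:corr} with $N=1$ gives $\E S_n(f)\to\sum_j\int f(y)K_{V_j}(y,y)\dd y$. Germs of types (S) and (G) have $\Psi_j(f)=0$, because $\sP_j=0$ and $f\circ V_j=0$ respectively. By Theorem~\ref{thm:field} and \eqref{eq:Psidet},
\begin{equation*}
\E\,e^{S_n(f)}\to\prod_{j=1}^\nu\det\big(1+K_{V_j}(e^f-1)K_{V_j}\big).
\end{equation*}
So the rescaled parts converge, as a point process on $(s_0,\infty)$, to the union of independent $V_j$-Airy processes. This limit has no fixed points. Hence the numbers of points in intervals $(s,M]$, with $s>s_0$, converge jointly. By Lemma~\ref{lem:tail} and \eqref{eq:T}, the same is true for $M=\infty$. This finishes the proof if $s_0=-\infty$.

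Otherwise let $s<s_0$. Choose $g\in C_c^\infty(s,\infty)$ with $0\le g\le1$ and $g(s_0)=1$, and a germ of type (G) with $\max V_j=s_0$. We have $G\ge\Pi$, and $T_j^*g(Y)\Pi T_j\to g(V_j)\one(\sY<0)$ weakly. Consequently
\begin{equation*}
\liminf\E S_n(g^2)\ge\liminf\|g(Y)\Pi\|_2^2\ge\|g(V_j)\one(\sY<0)\|_2^2=\infty.
\end{equation*}
The variance of $S_n(g^2)$ is bounded, by Theorem~\ref{thm:field}. So the number of parts above $x_n+s\ell_n$ tends to infinity in probability. Together with the first paragraph, this identifies the limit as $(\max\{\xi_i,s_0\})_{i\ge1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ray}]
Take the decomposition from the proof of Theorem~\ref{thm:inside}, with $x=b$ and $\alpha=1/(p+1)$. The germs with $p_j=p$ have type (A). The others have type (G), with polynomials whose maximum is $0$.

We check \eqref{eq:test} with $M_0=2$ and $U_n=\{\ell\theta_j\}$. Fix a small $\delta>0$, and put $\kappa=L\ell^{-p_j-1}\le1$. At distance $u\le\delta\ell$ from $\ell\theta_j$, we have $|W_n'|\le C\kappa u^{p_j-1}$ and $2-W_n\ge c(1+\kappa u^{p_j})$. Elsewhere $|W_n'|\le CL\ell^{-2}$ and $-W_n\ge cL/\ell$. So we have an edge window, and Propositions~\ref{prop:corr} and~\ref{prop:edge} apply.
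\end{proof}

\subsection*{The Classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}(a)]
The task is to find the right scale. Passing to subsequences, we assume that $D_n/b_n\to h$ on a strip, and that $D_n$ has a fixed number of local maxima $\theta_{ni}$. Since $h$ is analytic and not constant, there is $p\ge2$ such that $h',\dots,h^{(p)}$ have no common real zero. Put
\begin{equation*}
\Lambda_{ni}=\max_{2\le k\le p}\big|D_n^{(k)}(\theta_{ni})/k!\big|^{1/(k+1)}.
\end{equation*}
As $D_n'(\theta_{ni})=0$, we have $cb_n^{1/(p+1)}\le\Lambda_{ni}\le Cb_n^{1/3}$. Consider the functions
\begin{equation}\label{eq:blow}
v\longmapsto\frac{D_n(\theta_{ni}+v/\Lambda_{ni})-D_n(\theta_{ni})}{\Lambda_{ni}}.
\end{equation}
Their Taylor coefficients of order at most $p$ have maximum modulus $1$. By Cauchy's estimates, the coefficient of order $k>p$ has modulus at most $C^k\Lambda_{ni}^{p-k}$. Along a subsequence, \eqref{eq:blow} therefore converges to a non-constant polynomial, locally uniformly in $\mathbb C$.

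We claim that, on the two arcs of monotonicity of $D_n$ ending at $\theta_{ni}$,
\begin{equation}\label{eq:markov}
|D_n'(\theta)|\le C\Lambda_{ni}\big(\Lambda_{ni}+D_n(\theta_{ni})-D_n(\theta)\big).
\end{equation}
For $|\theta-\theta_{ni}|\le1/\Lambda_{ni}$, this follows from the convergence of \eqref{eq:blow}. For the other $\theta$, let $\Gamma$ be the arc between $\theta_{ni}$ and $\theta$. By Hurwitz's theorem, $|D_n'|$ is comparable on $[-4\pi,4\pi]$, uniformly in $n$, to the modulus of a polynomial of fixed degree. Equivalence of norms on such polynomials gives $\max_\Gamma|D_n'|\le C|\Gamma|^{-1}\int_\Gamma|D_n'|$. This implies \eqref{eq:markov}.

Let $x>b_n$ and $w_i=x-D_n(\theta_{ni})$. Substituting $w=x-D_n(\theta)$ on each arc, and using \eqref{eq:markov}, we obtain
\begin{equation}\label{eq:Ibound}
I_n(x)\le C\sum_i\int_{w_i}^\infty\frac{\Lambda_{ni}(\Lambda_{ni}+w)}{w^3}\dd w\le C\sum_i\Big(\frac{\Lambda_{ni}}{w_i}+\frac{\Lambda_{ni}^2}{w_i^2}\Big).
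\end{equation}

We may assume that each ratio $(b_n-D_n(\theta_{ni}))/\Lambda_{ni}$ has a limit in $[0,\infty]$. Call $i$ \emph{active} if this limit is finite. A global maximum provides an active index. Define
\begin{equation*}
\ell_n=\max_{i\text{ active}}\Lambda_{ni},\qquad x_n=\lceil b_n\rceil.
\end{equation*}
This is a window with $W_n\le0$, and Lemma~\ref{lem:germs} provides a decomposition. At $x=x_n+M\ell_n$, we have $\Lambda_{ni}/w_i\le1/M$ for active $i$, and $\Lambda_{ni}/w_i\to0$ for the others. So \eqref{eq:Ibound} gives \eqref{eq:T}.

It remains to see that $\nu\ge1$. We may assume that $\ell_n=\Lambda_{ni}$ for one fixed active $i$. By \eqref{eq:blow}, $W_n(\ell_n\theta_{ni}+v)$ tends to a non-constant polynomial. By \eqref{eq:exh}, along a subsequence $\ell_n\theta_{ni}$ lies within $O(r_{nj})$ of the centre of some germ. If that germ had type (S), the limit would be infinite off a finite set. If it had type (G), the limit would be constant. So it has type (A), and Proposition~\ref{prop:edge} applies.
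\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(b)]
Every real trigonometric polynomial with only odd harmonics is the function $D$ of some finitely supported $t$. Choose an even $p>\max_j\deg V_j$ and an odd $N>\nu$. Let
\begin{equation*}
D_*(\theta)=c_*\int_{N\theta}^{\pi/2}\sin^{p-1}s\dd s,
\end{equation*}
with $c_*$ such that $D_*(0)=1$. This function has only odd harmonics. Its maximum is attained exactly at $\theta_j=2\pi j/N$, $1\le j\le N$, each time with order $p$. For $\nu<j\le N$, let $V_j$ be the constant $\max\{s_0,-\log n\}$. Write $V_j(u)=\sum_{k\le p-2}v_{jk}u^k$ for all $j$.

There are real trigonometric polynomials $g_{jk}$, with only odd harmonics, such that
\begin{equation*}
g_{jk}(\theta_i+z)=\delta_{ij}z^k+O(z^p),\qquad1\le i\le N.
\end{equation*}
Indeed, the $2N$ points $\theta_i,\theta_i+\pi$ are distinct modulo $2\pi$. Hermite interpolation gives a real trigonometric polynomial $g$ with the required jets at the $\theta_i$ and zero jets at the $\theta_i+\pi$. We then take $g(\theta)-g(\theta+\pi)$.

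Now define
\begin{equation*}
D_n=n^pD_*+\sum_{j,k}v_{jk}\,n^{k+1}g_{jk},\qquad x_n=n^p,\qquad\ell_n=n.
\end{equation*}
Then $n^{-p}D_n\to D_*$, so the sequence is admissible. Moreover
\begin{equation}\label{eq:construct}
W_n(n\theta_j+u)=V_j(u)-n^{-1}u^p\,\gamma_{nj}(u/n),
\end{equation}
where $\gamma_{nj}(z)\to\gamma(z)=(1-D_*(z))/z^p$ locally uniformly in $\mathbb C$. The function $\gamma$ is positive on $[-\pi/N,\pi/N]$, and the arcs $|u|\le\pi n/N$ cover $\T_n$.

For $j\le\nu$, \eqref{eq:construct} gives a germ of type (A) with polynomial $V_j$. Let $j>\nu$. If $s_0=-\infty$, then $W_n\le-\log n$ on the $j$-th arc, and no germ is needed. Otherwise we have a germ of type (G), with $r_{nj}=n^{1/p}$ and polynomial $s_0-\gamma(0)v^p$. Its growth bound holds because $\gamma_{nj}$ is uniformly bounded on a strip. These germs form a decomposition.

Finally, for a large constant $M_0$, we have on the $j$-th arc
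\begin{equation*}
|W_n'|\le|V_j'(u)|+Cn^{-1}|u|^{p-1},\qquad M_0-W_n\ge c\big((1+|u|)^{\deg V_j}+n^{-1}u^p\big),
\end{equation*}
where constants are given degree $0$. This is \eqref{eq:test}, and Proposition~\ref{prop:edge} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}(c)]
By Appendix~\ref{app}, the listed laws are non-degenerate, and their class is closed under increasing affine maps. Each of them occurs, by (b). Conversely, suppose that $(\lambda_1-x_n)/\ell_n$ has a non-degenerate limit. By (a), another normalisation of $\lambda_1$ converges along a subsequence to a listed law. By the convergence of types theorem, the two limits differ by an increasing affine map.
\end{proof}

\begin{remark}\label{rem:schur}
For the ordinary Schur measure, proportional to $|s_\lambda(t)|^2$, the set $\{\lambda_i-i\}$ is determinantal with kernel $\Pi$, where now $\Phi=2\operatorname{Im}\sum_{k\ge1}t_ke^{\ii k\theta}$ \cite{Oko}. We used $\Phi(\theta+\pi)=-\Phi(\theta)$ only to pass from the Pfaffian to $\Pi$. For the ordinary measure, \eqref{eq:Psidet} and \eqref{eq:onewindow} give the Laplace transform directly, the right-hand side of \eqref{eq:count} remains an upper bound, and Step 2 of Proposition~\ref{prop:corr} is not needed. Hence Theorems~\ref{thm:class} and~\ref{thm:ray}, and the case $x>0$ of Theorem~\ref{thm:inside}, hold for the points $\lambda_i-i$ as well.

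In particular, suppose that $D$ has $\nu$ global maxima, all with the same order and coefficient. The edge process is then a union of $\nu$ independent copies of one determinantal process. This is an $\alpha$-determinantal process with $\alpha=-1/\nu$, in agreement with the conjecture in \cite{Wal}.
\end{remark}

\appendix
\section{Polynomial Airy Functions}\label{app}

Let $V\in\mathcal V$. The improper integral defining $\Ai_V$ converges, by integration by parts. Repeating that step shows that $\Ai_V(y)$ decays faster than any power as $y\to+\infty$. The phase has degree at least $3$. Turning both ends of the contour slightly, into the sectors where its leading term has positive imaginary part, shows that $\Ai_V$ is entire. It is not identically zero, being the Fourier transform of a function of modulus one.

On $L^2(\R)$ we have
\begin{equation*}
\one(\sY-V<0)=e^{\ii\int_0^vV}\,\one(\sY<0)\,e^{-\ii\int_0^vV}.
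\end{equation*}
In the spectral representation of $\sY$, this operator has kernel $K_V$. Thus $K_V$ is an orthogonal projection of infinite rank, and
\begin{equation*}
0<\int_s^\infty K_V(y,y)\dd y=\int_s^\infty(y-s)|\Ai_V(y)|^2\dd y<\infty\qquad(s\in\R).
\end{equation*}
A locally trace class orthogonal projection defines a determinantal process, whose number of points is almost surely equal to its rank \cite{Sos}. So the $V$-Airy process exists, has infinitely many points, and has a largest one. Moreover $F_V(s)<1$ for every $s$. The laws in Theorem~\ref{thm:class}(c) therefore have unbounded support, and are non-degenerate.

Finally, let $\alpha>0$, $\beta\in\R$ and $\widetilde V(u)=\alpha V(\alpha u)+\beta$. A change of variable gives $\Ai_{\widetilde V}(y)=\alpha^{-1}\Ai_V((y-\beta)/\alpha)$. Hence the map $y\mapsto\alpha y+\beta$ sends the $V$-Airy process to the $\widetilde V$-Airy process.

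\end{document}
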